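\documentclass[preprint]{elsarticle}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}

\begin{document}
\begin{frontmatter}
\title{On Woryna's theorems about uniquely decodable codes with prescribed lengths: short proofs and a sharper estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $L$ be the sequence of code word lengths of some uniquely decodable code over an alphabet with $n\geq 2$ letters. Woryna bounded from below the ratio of uniquely decodable codes to prefix codes with these lengths. He also determined when all such uniquely decodable codes are prefix codes, and when they all have finite delay. We give short proofs of these three theorems, which need neither the enumeration of prefix codes nor the Sardinas--Patterson algorithm. The argument also improves the estimate: if a value $a$ of $L$, other than the largest one, occurs $r_a$ times, then the ratio is at least $1+r_a/n^a$.
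\end{abstract}
\end{frontmatter}

\section{Preliminaries and the results}

Throughout, $X=\{0,1,\ldots,n-1\}$ is an alphabet with $n\geq 2$ letters, which we add and subtract modulo $n$. Following~\cite{W1}, by a {\it code} we mean a sequence $C=(v_1,\ldots,v_m)$, $m\geq 1$, of words over $X$, called its {\it code words}; we take them to be non-empty. A {\it message} is a product $v_{i_1}\ldots v_{i_l}$ with $l\geq 1$. The code is {\it uniquely decodable} if every message, as a word over $X$, determines its sequence of indices $(i_1,\ldots,i_l)$.

We call $C$ a {\it prefix code} (resp. a {\it suffix code}) if $v_i$ is not a prefix (resp. not a suffix) of $v_j$ whenever $i\neq j$. Codes of both kinds are uniquely decodable, since a message can be decoded from the left in the first case and from the right in the second. Writing each code word backwards gives the {\it reverse} of a code, and this operation exchanges prefix codes with suffix codes.

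A uniquely decodable code has {\it finite delay} if, for some $t$, any two messages with a common prefix of length $t$ have the same first factor. Otherwise it has {\it infinite delay}.

\begin{example}\label{ex}
The suffix code $(11,00,11110)$ has infinite delay. Indeed, for every $t$ the messages $11\cdot 11\cdot(00)^t$ and $11110\cdot(00)^t$ agree in their first $t$ letters.
\end{example}

Given a sequence $L=(a_1,\ldots,a_m)$ of positive integers, we write $UD_n(L)$ for the set of uniquely decodable codes with $|v_i|=a_i$ for all $i$. The prefix codes among them form the set $PR_n(L)$, and those with finite delay form the set $FD_n(L)$. The number of occurrences of a value $a$ in $L$ is denoted by $r_a$. The only result we use without proof is the Kraft--McMillan theorem (\cite{K,M}): each of the conditions $UD_n(L)\neq\emptyset$ and $PR_n(L)\neq\emptyset$ is equivalent to
\begin{equation}\label{kraft}
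\sum_{i=1}^m n^{-a_i}\leq 1.
\end{equation}

Our purpose is to simplify the proofs of the three theorems of Woryna's paper~\cite{W1}, whose numbering we keep. His first theorem is the inequality between the outer terms below. The middle term is our improvement, and it can be attained (Remark~\ref{sharp}).

\begin{theorem}\label{t1}
Suppose that $UD_n(L)\neq\emptyset$ and that $a<b$ are values of $L$. Then
$$
\frac{|UD_n(L)|}{|PR_n(L)|}\geq 1+\frac{r_a}{n^a}\geq 1+\frac{r_ar_b}{|PR_n((a,b))|}.
$$
\end{theorem}

The last term is symmetric in $a$ and $b$, so the assumption $a<b$ loses nothing. By Theorem~\ref{t1}, the ratio exceeds $1$ when $L$ is not constant. On the other hand, distinct words of one length always form a prefix code. This proves the second theorem.

\begin{theorem}\label{t2}
Suppose that $UD_n(L)\neq\emptyset$. Then $PR_n(L)=UD_n(L)$ if and only if $L$ is constant.
\end{theorem}

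The third theorem concerns the delay. Its final assertion is a by-product of our proof.

\begin{theorem}\label{t3}
Suppose that $UD_n(L)\neq\emptyset$. Then the following conditions are equivalent:
\begin{itemize}
\item[(i)] $FD_n(L)=UD_n(L)$,
\item[(ii)] $m\leq 2$, or $L$ is a permutation of a sequence $(a,\ldots,a,b)$ with $a\mid b$.
\end{itemize}
If (ii) fails, then $UD_n(L)$ contains a suffix code with infinite delay.
\end{theorem}

In~\cite{W1}, the estimate is obtained by reversing the prefix codes which contain the words $0^{a-1}1$ and $0^{b-1}1$. These codes are counted length by length, and the result is compared with a product formula for $|PR_n(L)|$. The later papers~\cite{W2,W3} on the same ratio quote the estimate unchanged, and we know of no other proof of it or of Theorem~\ref{t3}. We keep Woryna's idea of reversing prefix codes, but we replace the enumeration by one symmetry argument (Lemma~\ref{shift}).

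For the implication (i)$\Rightarrow$(ii) of Theorem~\ref{t3}, Woryna distinguishes three cases. In two of them he uses suffix codes. In the remaining one he takes a code containing $1^a$, $0^a$ and $1^a0^{b-a}$ and omitting one specified word of length $a$. Its unique decodability is established by an analysis of the Sardinas--Patterson sets, which is the longest part of his proof. Our construction is a modification of that code: we let the long word end with at most $a$ zeros. For instance, the word $11110$ in Example~\ref{ex} replaces his $11000$. The result is a suffix code, so unique decodability is automatic, and the same long word serves in all cases. For the converse implication we give direct arguments, including one for the case $m=2$, which is quoted in~\cite{W1} from~\cite{BK}.

\section{Two lemmas on prefix and suffix codes}

We write $v[t]$ for the $t$-th letter of a word $v$. Given letters $s_1,s_2,\ldots$, the {\it shift} by this sequence is the map which replaces each letter $v[t]$ of each word $v$ by $v[t]+s_t$. A shift preserves lengths and the prefix relation, and its inverse is again a shift. Applied to all code words at once, it therefore permutes $PR_n(L)$.

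\begin{lemma}\label{shift}
If $a_i<a_j$, then exactly $|PR_n(L)|/n^{a_i}$ codes $(v_1,\ldots,v_m)\in PR_n(L)$ have $v_i$ as a suffix of $v_j$.
\end{lemma}
\begin{proof}
Put $a:=a_i$ and $d:=a_j-a_i\geq 1$. Define $\delta\colon PR_n(L)\to X^a$ by
$$
\delta(C):=\bigl(v_j[d+t]-v_i[t]\bigr)_{1\leq t\leq a}.
$$
Then $v_i$ is a suffix of $v_j$ exactly when $\delta(C)$ is the zero vector. Let $e=(e_1,\ldots,e_a)\in X^a$. Since $d\geq 1$, we can put $s_t:=0$ for $t\leq d$ and for $t>d+a$, and define successively
$$
s_{d+t}:=s_t+e_t,\qquad t=1,\ldots,a.
$$
The shift by this sequence permutes $PR_n(L)$ and adds $e$ to the value of $\delta$. As $e$ is arbitrary, all $n^a$ fibres of $\delta$ have the same size.\qed
\end{proof}

The second lemma is the usual step of Kraft's construction (\cite{K}), read from right to left.

\begin{lemma}\label{extend}
Let $a_1\leq\ldots\leq a_m$ satisfy (\ref{kraft}), and let $k\leq m$. Every suffix code $(v_1,\ldots,v_k)$ with lengths $a_1,\ldots,a_k$ extends to a suffix code with lengths $a_1,\ldots,a_m$.
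\end{lemma}
\begin{proof}
If $k<m$, then at most $\sum_{i\leq k}n^{a_{k+1}-a_i}<n^{a_{k+1}}$ words of length $a_{k+1}$ end with one of $v_1,\ldots,v_k$. Take any other word of this length as $v_{k+1}$. No earlier word is longer, so we again have a suffix code, and we can repeat the step.\qed
\end{proof}

\section{The delay for particular sequences $L$}

\subsection{The sequences of length two}

The next lemma is a standard fact on commuting words (see~\cite{H} for a sharper form). We include the usual Euclidean induction for completeness.

\begin{lemma}\label{two}
Let $u,v$ be non-empty words. If a word in $u\{u,v\}^*$ and a word in $v\{u,v\}^*$ have a common prefix of length $|u|+|v|$, then $uv=vu$. In particular, every uniquely decodable code $(u,v)$ has finite delay.
\end{lemma}
\begin{proof}
We use induction on $|u|+|v|$. Let the two words be $ux$ and $vy$, where $x,y\in\{u,v\}^*$. By symmetry we may assume $|u|\leq|v|$, and then $v=uw$ for some word $w$. If $w$ is empty, we are done. Otherwise, cancelling $u$ shows that $x$ and $wy$ have a common prefix of length $|u|+|w|$. In particular $x$ is non-empty, so $x\in u\{u,w\}^*$, while $wy\in w\{u,w\}^*$. By induction $uw=wu$, whence $uv=uuw=uwu=vu$. The last assertion follows because unique decodability of $(u,v)$ excludes $uv=vu$.\qed
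\end{proof}

\subsection{The sequences $(a,\ldots,a,b)$ with $a\mid b$}

Here we look at the first block of the long word which is not a short code word. This block is used in~\cite[Section~3.2]{W1} to compute the Sardinas--Patterson sets. It also gives a decoding rule directly.

\begin{lemma}\label{blocks}
If $a\mid b$, then every uniquely decodable code $(v_1,\ldots,v_{m-1},w)$ with lengths $(a,\ldots,a,b)$ has finite delay.
\end{lemma}
\begin{proof}
Cut every message into blocks of length $a$, and call a block {\it foreign} if it is none of $v_1,\ldots,v_{m-1}$. By unique decodability, $w$ has a foreign block. Let the first one be its $k$-th block. A message without the factor $w$ has no foreign block. If exactly $h$ factors precede the first factor $w$ of a message, then the first foreign block of this message is in position $h+k$. Thus the first factor of a message is $w$ if its $k$-th block is foreign, and is its first block otherwise. Both blocks lie within the first $b$ letters.\qed
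\end{proof}

\section{The proofs of Theorems~\ref{t1} and~\ref{t3}}

\begin{proof}[of Theorem~\ref{t1}]
Fix an index $j$ with $a_j=b$. For each of the $r_a$ indices $i$ with $a_i=a$, Lemma~\ref{shift} gives $|PR_n(L)|/n^a$ prefix codes in which $v_i$ is a suffix of $v_j$. No code arises from two indices $i$, because its words are distinct and $v_j$ has only one suffix of length $a$. The reverses of these codes are suffix codes but not prefix codes. Hence
$$
|UD_n(L)|-|PR_n(L)|\geq\frac{r_a}{n^a}\,|PR_n(L)|,
$$
which is the first inequality.

A prefix code with lengths $(a,b)$ consists of any word of length $b$ and any word of length $a$ other than its prefix, so $|PR_n((a,b))|=n^b(n^a-1)$. By (\ref{kraft}) we have $r_bn^{-b}\leq 1-n^{-a}$, that is, $r_b/|PR_n((a,b))|\leq n^{-a}$. This gives the second inequality.\qed
\end{proof}

\begin{remark}\label{sharp}
Let $L=(a,\ldots,a,2a)$, where $a$ occurs $r$ times and $1\leq r<n^a$. Once $r$ distinct short words are chosen, exactly $n^{2a}-rn^a$ choices of the last word give a prefix code, and at most $n^{2a}-r^2$ give a uniquely decodable code. The ratio in Theorem~\ref{t1} is therefore at most $1+r/n^a$, and the first inequality is an equality. This agrees with the exact formulae in~\cite[Section~3.2]{W1}.
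\end{remark}

\begin{proof}[of Theorem~\ref{t3}]
The implication (ii)$\Rightarrow$(i) is trivial for $m=1$, and otherwise it follows from Lemmas~\ref{two} and~\ref{blocks}.

Now suppose that (ii) fails, so that $m\geq 3$ and $L$ is not constant. We construct a suffix code with lengths $L$ and infinite delay. We may assume that $a_1\leq\ldots\leq a_m$. Put $a:=a_1$, $r:=r_a$ and $b:=a_{r+1}>a$. By (\ref{kraft}) we have $r<n^a$. Write $b=qa+\eta$ with $q\geq 1$ and $1\leq\eta\leq a$, and let
$$
w:=1^{qa}0^{\eta},\qquad z:=1^{a-\eta}0^{\eta}.
$$
Thus $z$ is the suffix of $w$ of length $a$, and $z\neq 1^a$.

Choose distinct words $v_1,\ldots,v_r\in X^a\setminus\{z\}$ with $v_1=1^a$, including $0^a$ among them if this is possible. Since $z$ is omitted, $(v_1,\ldots,v_r,w)$ is a suffix code.

If $0^a$ could not be included, then $r=1$ or $z=0^a$, and the latter means that $a\mid b$. In both cases the failure of (ii) gives $m\geq r+2$, and we append the word $0^{a_{r+2}}$. We still have a suffix code, because none of the earlier words is longer and each of them contains a non-zero letter.

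By Lemma~\ref{extend}, the code obtained so far extends to a suffix code $C\in UD_n(L)$. Its code words include $1^a$, $w$ and $0^c$ for some $c\geq 1$. For every $t$, the messages
$$
(1^a)^q\,(0^c)^t\qquad\mbox{and}\qquad w\,(0^c)^t
$$
both begin with $1^{qa}0^t$, but their first factors $1^a$ and $w$ differ. Hence $C$ has infinite delay, and (i) fails.\qed
\end{proof}

\end{document}
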